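\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newdefinition{remark}{Remark}[section]
\newproof{proof}{Proof}
\numberwithin{equation}{section}
\newcommand{\bbb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\begin{frontmatter}
\title{A note on the deflating subspace theorem for $\star$-Sylvester equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lin and Chiang showed that, when the spectrum of $A^\star-\lambda B$ is
$\star$-reciprocal free, the solution of the square equation $AX+X^\star B=C$
can be read off from a basis of the corresponding deflating subspace of a
palindromic pencil. We give a short, self-contained proof of this theorem. It
consists of one block row operation and the fact that a rational function with
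no poles which vanishes at infinity is zero. No canonical form or solvability
theorem is needed, and the original assumption that $B$ is nonsingular is
removed. When the spectrum lies in the open unit disc, we also derive an exact
error formula for the palindromic doubling algorithm, from which its quadratic
convergence follows at once.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Many matrix equations can be solved by computing an invariant or a deflating
subspace. For instance, $X$ satisfies $X^2+A_1X+A_0=0$ exactly when
\[
\bbb 0 & I\\ -A_0 & -A_1\eb \bbb I\\ X\eb=\bbb I\\ X\eb X .
\]
Passing from a solution to a subspace is thus a matter of substitution. The way
back takes more work, since one has to show that the subspace attached to a
prescribed part of the spectrum is the graph of a matrix, and that this matrix
solves the equation. This note concerns the way back for two linear equations.
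\begin{subequations}
\begin{itemize}
\item[1.] The standard Sylvester equation
\begin{equation}\label{syl}
AX+XB=C,\quad A\in\C^{m\times m},\ B\in\C^{n\times n},\ C,X\in\C^{m\times n}.
\end{equation}
\item[2.] The $\star$-Sylvester equation
\begin{equation}\label{ssyl}
AX+X^\star B=C,\quad A,B,C,X\in\C^{n\times n},
\end{equation}
in which $\star$ is the transpose $\top$ or the conjugate transpose $H$.
\end{itemize}
\end{subequations}

Consistency of \eqref{ssyl} was characterized by Wimmer \cite{Wimmer}, and
unique solvability by Byers and Kressner \cite{BK} and by Kressner, Schr\"oder
and Watkins \cite{KSW}; see also \cite{DD}. The main theorem of Lin and Chiang
\cite[Theorem~4.2]{LC} recovers the solution from a deflating subspace of a
palindromic pencil, provided that the spectrum of $A^\star-\lambda B$ is
$\star$-reciprocal free. Their proof follows a scheme used in \cite{ChiangStein}
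for the $\top$-Stein equation. It constructs a complementary deflating subspace
and shows that the two subspaces are independent, by means of the Weierstrass
form and the completeness of Jordan chains. It then forms two candidate
solutions and identifies them through the unique solvability theorem. It also
quotes a result on coupled Sylvester equations from \cite{Chu}. Later, Benner,
Iannazzo, Meini and Palitta \cite[Theorem~1]{BIMP} obtained a related
correspondence for $\top$-Riccati equations (see also \cite{IMP}). There the
subspace is assumed to be a graph, and the equation is deduced from an isotropy
theorem of \cite{MMMM}.

We argue in the opposite order. The solution $X$ is produced first, by a
dimension count, and is then used to decouple the equations of the subspace.
After this, the graph property and both formulas for $X$ follow from one
elementary lemma, which we prove in a few lines. We obtain the whole of
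\cite[Theorem~4.2]{LC}, without assuming that $B$ is nonsingular. The basis of
the subspace must have full rank; this condition is tacit in the statement in
\cite{LC}, is used in the proof there, and cannot be omitted.

The individual tools are known. The decoupling is the block elimination of Roth
\cite{Roth}, in the congruence form of Wimmer \cite{Wimmer}. Combining
\eqref{ssyl} and its $\star$-transpose into one pencil identity is a standard
step, which Chiang \cite[Section~3]{ChiangF} uses together with resolvents to
derive closed-form solutions. The lemma is due to Stewart \cite{Stewart} and Chu
\cite{Chu}, and our proof of it adapts the classical resolvent approach to
\eqref{syl} of Rosenblum \cite{Rosenblum}. The contribution of this note is the
short argument obtained by arranging these tools in the order above.

Section~2 fixes the notation and proves the lemma. Section~3 shows the argument
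for \eqref{syl}, and Section~4 proves the main theorem; these two sections are
independent of each other. Section~5 gives a short proof of the convergence
theorem \cite[Theorem~5.2]{LC} for spectra in the open unit disc, and Section~6
concludes.

\section{Preliminaries}
The spectrum $\sigma(F)$ of a square pencil $F(\lambda)=F_0-\lambda F_1$ is the
set of zeros of $\det F(\lambda)$, together with $\infty$ if $F_1$ is singular.
The pencil is \emph{regular} if $\det F(\lambda)$ is not identically zero, that
is, if $\sigma(F)$ is finite. For a square matrix $M$ we have
$\sigma(M)=\sigma(M-\lambda I)$. As in \cite{LC}, the notation $F\sim G$ means
$\sigma(F)=\sigma(G)$.

\begin{lemma}\label{sep}
Let $F(\lambda)=F_0-\lambda F_1$ and $G(\lambda)=G_0-\lambda G_1$ be regular
pencils of orders $p$ and $q$ with $\sigma(F)\cap\sigma(G)=\emptyset$. If
$U,V\in\C^{p\times q}$ satisfy $F(\lambda)U=VG(\lambda)$ for all $\lambda$, then
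$U=V=0$.
\end{lemma}
\begin{proof}
Consider the rational matrix function
\[
\Phi(\lambda)=F(\lambda)^{-1}V=UG(\lambda)^{-1}.
\]
A finite pole of $\Phi$ would lie in both spectra, so $\Phi$ is a polynomial.
Since $\infty$ is not in both spectra, $F_1$ or $G_1$ is nonsingular, and so
$\Phi(\lambda)\to0$ as $\lambda\to\infty$. Hence $\Phi=0$, which gives
$V=F\Phi=0$ and $U=\Phi G=0$.\qed
\end{proof}

Taking $F_1$ and $G_1$ to be identity matrices and $U=V$, we get a familiar
special case.
\begin{corollary}\label{sepcor}
If $F_0U=UG_0$ for square matrices $F_0$ and $G_0$ with no common eigenvalue,
then $U=0$.
\end{corollary}

\section{Standard Sylvester equations}
The following statement is \cite[Theorem~3.3]{LC}. Its proof shows our method in
the simplest setting.

\begin{theorem}\label{standard}
If $\sigma(-A)\cap\sigma(B)=\emptyset$, then \eqref{syl} has a unique solution
$X$. Suppose further that
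\begin{equation}\label{inv}
\bbb -A & C\\ 0 & B\eb\bbb U\\ V\eb=\bbb U\\ V\eb T
\end{equation}
with $U\in\C^{m\times k}$, $V\in\C^{n\times k}$ and $T\in\C^{k\times k}$.
\begin{enumerate}
\item If $\sigma(T)=\sigma(-A)$, then $V=0$ and $-AU=UT$.
\item If $\sigma(T)=\sigma(B)$, then $U=XV$. If in addition $k=n$ and
$\bbb U\\ V\eb$ has rank $n$, then $V$ is nonsingular and $X=UV^{-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Corollary~\ref{sepcor} the linear map $Y\mapsto AY+YB$ is injective, hence
bijective, so $X$ exists and is unique. With $C=AX+XB$, equation \eqref{inv}
becomes
\[
BV=VT,\qquad -A(U-XV)=(U-XV)T.
\]
Corollary~\ref{sepcor} gives $V=0$ in case 1 and $U=XV$ in case 2. In the latter
case $\bbb U\\ V\eb=\bbb X\\ I\eb V$ has the same rank as $V$.\qed
\end{proof}

\section{$\star$-Sylvester equations}
For a scalar $\mu$, let $\mu^\top=\mu$ and $\mu^H=\bar\mu$. A subset of
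$\C\cup\{\infty\}$ is \emph{$\star$-reciprocal free} if it never contains both
$\mu$ and $1/\mu^\star$, where $0$ and $\infty$ count as reciprocals. In
particular, such a set does not contain $1$. With \eqref{ssyl} we associate
\[
P(\lambda)=A^\star-\lambda B,\qquad R(\lambda)=B^\star-\lambda A,\qquad
\mathcal Z=\bbb 0 & B\\ A & -C\eb,
\]
and the palindromic pencil
\begin{equation}\label{pal}
\mathcal Z^\star-\lambda\mathcal Z=
\bbb 0 & P(\lambda)\\ R(\lambda) & -(C^\star-\lambda C)\eb .
\end{equation}
We have $\sigma(R)=\{1/\mu^\star:\mu\in\sigma(P)\}$. This follows from
$R(\lambda)^\star=-\lambda^\star P(1/\lambda^\star)$ for $\lambda\neq0,\infty$,
and from the definition of the spectrum at $0$ and $\infty$. Therefore, if
$\sigma(P)$ is $\star$-reciprocal free, then $P$ and $R$ are regular and
\begin{equation}\label{disj}
\sigma(P)\cap\sigma(R)=\emptyset .
\end{equation}

We can now state and prove the main theorem.

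\begin{theorem}\label{main}
If $\sigma(A^\star-\lambda B)$ is $\star$-reciprocal free, then \eqref{ssyl} has
a unique solution $X$. Suppose further that $U_i,V_i,T_i\in\C^{n\times n}$,
$i=1,2$, satisfy
\begin{equation}\label{defl}
\mathcal Z^\star\bbb U_1\\ V_1\eb=\bbb U_2\\ V_2\eb T_1^\star,\qquad
\mathcal Z\bbb U_1\\ V_1\eb=\bbb U_2\\ V_2\eb T_2 .
\end{equation}
\begin{itemize}
\item[i)] If $T_1^\star-\lambda T_2\sim B^\star-\lambda A$, then $V_1=U_2=0$.
\item[ii)] If $T_1^\star-\lambda T_2\sim A^\star-\lambda B$, then $U_1=XV_1$ and
$V_2=-X^\star U_2$. If in addition $\bbb U_1\\ V_1\eb$ has rank $n$, then $V_1$
and $U_2$ are nonsingular and
\[
X=U_1V_1^{-1}=-U_2^{-\star}V_2^\star .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Every $Y\in\C^{n\times n}$ satisfies
\begin{equation}\label{key}
R(\lambda)Y+Y^\star P(\lambda)=(AY+Y^\star B)^\star-\lambda(AY+Y^\star B).
\end{equation}
Thus $AY+Y^\star B=0$ implies $RY=-Y^\star P$, and then $Y=0$ by \eqref{disj}
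and Lemma~\ref{sep}. The real-linear map $Y\mapsto AY+Y^\star B$ of
$\C^{n\times n}$ into itself is therefore injective, hence bijective. So $X$
exists and is unique, and \eqref{key} gives $C^\star-\lambda C=RX+X^\star P$.

Put $T(\lambda)=T_1^\star-\lambda T_2$. By \eqref{pal} and \eqref{defl}, we have
$PV_1=U_2T$ and $RU_1-(RX+X^\star P)V_1=V_2T$. Adding $X^\star$ times the first
equation to the second yields
\begin{subequations}\label{dec}
\begin{align}
P(\lambda)\,V_1&=U_2\,T(\lambda),\label{deca}\\
R(\lambda)\,(U_1-XV_1)&=(V_2+X^\star U_2)\,T(\lambda).\label{decb}
\end{align}
\end{subequations}
\begin{itemize}
\item[i)] Here $\sigma(T)=\sigma(R)$ is finite and disjoint from $\sigma(P)$.
Lemma~\ref{sep}, applied to \eqref{deca}, gives $V_1=U_2=0$.
\item[ii)] Here $\sigma(T)=\sigma(P)$ is finite and disjoint from $\sigma(R)$.
Lemma~\ref{sep}, applied to \eqref{decb}, gives $U_1=XV_1$ and
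$V_2=-X^\star U_2$. If $\bbb U_1\\ V_1\eb=\bbb X\\ I\eb V_1$ has rank $n$, then
$V_1$ is nonsingular. So is $U_2$, by \eqref{deca} at any finite
$\lambda\notin\sigma(P)$. The two formulas for $X$ follow.\qed
\end{itemize}
\end{proof}

\begin{remark}
The rank condition is needed for the nonsingularity of $V_1$, because
$U_i=V_i=0$ always satisfy \eqref{defl}. The hypotheses of ii), including the
rank condition, can always be met: take $U_1=X$, $V_1=U_2=I$, $V_2=-X^\star$,
$T_1=A$ and $T_2=B$.
\end{remark}

The eigenvalue formulation \cite[Corollary~4.1]{LC} is a special case.

\begin{corollary}
Let $\sigma(A^\star-\lambda B)$ be $\star$-reciprocal free, and let
$U,V,T\in\C^{n\times n}$ satisfy
\[
\mathcal Z^\star\bbb U\\ V\eb=\mathcal Z\bbb U\\ V\eb T,\qquad
\operatorname{rank}\bbb U\\ V\eb=n,\qquad
\sigma(T)=\sigma(A^\star-\lambda B).
\]
Then $V$ is nonsingular and $UV^{-1}$ is the unique solution of \eqref{ssyl}.
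\end{corollary}
\begin{proof}
Use Theorem~\ref{main}\,ii) with $U_1=U$, $V_1=V$,
$\bbb U_2\\ V_2\eb=\mathcal Z\bbb U\\ V\eb$, $T_1=T^\star$ and $T_2=I$.\qed
\end{proof}

\section{An iterative method}
Starting from the solution also shortens the analysis of the palindromic
doubling algorithm (PDA), which was introduced in \cite{LCCL} and adapted to
\eqref{ssyl} in \cite[Algorithm~1]{LC}. We write $H_k$, $G_k$, $K$, $L$ for the
matrices called $H_{12}^{(k)}$, $H_{22}^{(k)}$, $K_{12}$, $K_{22}$ in \cite{LC}.

\medskip
\noindent\textbf{Algorithm 1 (PDA).} Set
\[
H_0=\tfrac12(B+A^\star),\quad K=\tfrac12(B-A^\star),\quad
G_0=\tfrac12(C+C^\star),\quad L=\tfrac12(C-C^\star).
\]
For $k=0,1,\ldots$, compute
\begin{align*}
W_k&=H_k^{-1}K,\\
H_{k+1}&=\tfrac12(H_k+KW_k),\\
G_{k+1}&=\tfrac12(G_k+W_k^\star G_kW_k+LW_k-W_k^\star L).
\end{align*}

\medskip
\noindent The approximations $X_k$ to the solution are defined by
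\[
A_k=(H_k-K)^\star,\quad B_k=H_k+K,\quad C_k=G_k+L,\quad
X_k=B_k^{-\star}C_k^\star .
\]
Here $A_k$ and $B_k$ are the blocks $Z_{21}^{(k)}$ and $Z_{12}^{(k)}$ of
\cite{LC}. The next theorem contains \cite[Theorem~5.2]{LC}, which is phrased in
terms of $A-\lambda B^\star$; the eigenvalues of that pencil have the same
moduli as those of $A^\star-\lambda B$. The first half of the proof is the
classical Cayley transform analysis of Newton's iteration for the matrix sign
function \cite[Chapter~5]{Higham}.

\begin{theorem}\label{pda}
Suppose that $\sigma(A^\star-\lambda B)$ lies in the open unit disc, and let
$\rho<1$ be the largest modulus of its elements. Then $B$ is nonsingular,
\eqref{ssyl} has a unique solution $X$, and all iterates of Algorithm~1 and all
$X_k$ are well defined. With $M_k=(B^{-1}A^\star)^{2^k}$,
\begin{equation}\label{closed}
B_k=(B-A^\star)(I-M_k)^{-1},\quad A_k^\star=B_kM_k,\quad
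X_k-X=B_k^{-\star}X^\star B_kM_k .
\end{equation}
Consequently $B_k\to B-A^\star$, $A_k\to0$ and $X_k\to X$ quadratically with
rate $\rho$, in the sense that each of the three errors $E_k$ satisfies
$\limsup_{k\to\infty}\|E_k\|^{1/2^k}\le\rho$.
\end{theorem}
\begin{proof}
The open unit disc is $\star$-reciprocal free, so Theorem~\ref{main} provides
$X$. Since $\infty$ is not an eigenvalue, $B$ is nonsingular, and $M_0$ has
spectral radius $\rho$. Hence $I\pm M_k$ and $K=\frac12B(I-M_0)$ are
nonsingular. We claim that
\begin{equation}\label{Hk}
H_k=K(I-M_k)^{-1}(I+M_k).
\end{equation}
This holds for $k=0$. If it holds for $k$, then $H_k$ is nonsingular and
$W_k=(I+M_k)^{-1}(I-M_k)$, and the identity
\[
\frac12\left(\frac{1+t}{1-t}+\frac{1-t}{1+t}\right)=\frac{1+t^2}{1-t^2}
\]
at $t=M_k$ gives \eqref{Hk} for $k+1$. Adding and subtracting $K$ in \eqref{Hk},
we get the first two formulas in \eqref{closed}. In particular, $B_k$ is
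nonsingular.

Next we claim that
\begin{equation}\label{Gk}
L=X^\star K-K^\star X,\qquad G_k=H_k^\star X+X^\star H_k .
\end{equation}
For $k=0$, substitute $C=AX+X^\star B$ in the definitions of $L$ and $G_0$. If
\eqref{Gk} holds for $k$, then $H_kW_k=K$ gives
$W_k^\star G_kW_k=K^\star XW_k+W_k^\star X^\star K$, so that
\[
W_k^\star G_kW_k+LW_k-W_k^\star L=(KW_k)^\star X+X^\star(KW_k).
\]
Adding $G_k$ and halving proves \eqref{Gk} for $k+1$. The sum of the two
equations in \eqref{Gk} is $C_k=A_kX+X^\star B_k$. Therefore
$X_k=X+B_k^{-\star}X^\star A_k^\star$, which is the last formula in
\eqref{closed}.

Finally, $M_k\to0$, so $B_k$ and $B_k^{-1}$ are bounded. Since
$B_k-(B-A^\star)=A_k^\star$, all three errors are $O(\|M_k\|)$, and
$\|M_k\|^{1/2^k}\to\rho$ by Gelfand's formula.\qed
\end{proof}

\begin{remark}
The convergence $X_k\to X$ does not extend to the critical case, in which
$\star=\top$ and $1$ is a simple eigenvalue. Take $n=1$, $A=B=1$ and $C=c\ne0$.
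Then $K=L=0$, $H_k=2^{-k}$ and $G_k=2^{-k}c$, so $X_k=c$ for all $k$, whereas
$X=c/2$. Thus the third limit in \cite[Theorem~5.3]{LC}, which is stated there
without proof, fails in general.
\end{remark}

\section{Conclusion}
When the spectrum of $A^\star-\lambda B$ is $\star$-reciprocal free, the
deflating subspace theorem for \eqref{ssyl} reduces to three applications of
Lemma~\ref{sep}: one produces the solution, and the other two handle the
decoupled equations \eqref{dec}. When the spectrum lies in the open unit disc,
the same solution satisfies $A_kX+X^\star B_k=C_k$ at every doubling step, and
this gives the error of Algorithm~1 exactly.

\end{document}
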